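\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Sequential expansions of choice functions and stability problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We ask how many linear clones are needed to replace a worker who has $n$
contracts and a Plott choice function filling a quota $q$, if the clones are
only required to keep every contract that the worker would choose. In the
worst case at least $n^{1-6/q}/(4\log_2(n+1))$ clones are necessary. For fixed
$q\ge2$, $O(n^{1-\varepsilon_q}\log n)$ clones suffice, where $\varepsilon_q$
is of order $1/(q\log q)$.

\section{Introduction}

A worker is sequential if he picks $q$ contracts one after another, using $q$
linear orders. Danilov \cite{D} proved that such a worker can be replaced by
$q$ linear clones without changing the stable systems of contracts. Karzanov
\cite{K} used this reduction in his study of rotations. Not every Plott choice
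function that fills a quota is sequential \cite{CY}. Still, one might hope
that some additional clones would extend the reduction, at least
approximately, to all such functions. We show that this is false and estimate
the number of clones that is really needed.

We ask little of the clones. They may have any number of copies of each
contract, ordered in any way, and together they may exceed the quota. They
must only keep every contract that the worker would choose. For Danilov's
construction, this is exactly the condition that the reduction never leave a
blocking contract. A worker with $n$ contracts can always be served by $n$
clones, one for each contract.

Our main result is that, for large $q$, this trivial solution is nearly the
best possible. Up to a logarithmic factor, some workers with quota $q$ need
$n^{1-6/q}$ clones, and some workers with quota 3 need $\sqrt n$ clones. A
similar bound holds if the clones may lose a small fraction of the chosen
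contracts. In the other direction, for fixed $q$ it is enough to take
$O(n^{1-\varepsilon_q}\log n)$ clones, where
\begin{equation}\label{eps}
 \varepsilon_q=\frac1{2(q+1)\log(16q)}.
\end{equation}
(The symbol $\log$ denotes the binary logarithm.) Thus the possible saving in
the exponent is determined up to a factor $O(\log q)$.

Every Plott function is a union of linear ones \cite{AM}. The size of such
exact representations was studied in \cite{DDY}, and \cite{NO} uses them for a
reduction to linear agents with a modified notion of stability. The results
closest to ours in technique concern the dimension of $n$-element posets that
exclude the standard example $S_d$. Random posets show that it can be
$n^{1-O(1/d)}$ \cite{B}. An upper bound $o(n)$ was obtained in \cite{BHP}, and
recently Hodor, Micek and Trotter \cite{HMT} proved the bound
$O_d(n^{1-1/(2^{d-1}-1)}\log n)$. As a by-product, we replace their
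exponentially small saving by $\varepsilon_{d-1}$.

Section 2 describes the choice made by a group of clones and builds the choice
functions used in the lower bound. Section 3 explains the connection with
stability. The theorems are stated in Section 4 and discussed in Section 5.
The two longer proofs occupy Section 6.

\section{Two constructions of choice functions}

\subsection{Plott choice functions}

All sets are finite. We write $A+x$ for $A\cup\{x\}$. A \emph{choice function}
(CF) on $X$ assigns to each \emph{menu} $A\subseteq X$ a subset
$C(A)\subseteq A$. It is a \emph{Plott} CF if it has the following two
properties.\medskip

\emph{Consistency:} $C(A)\subseteq B\subseteq A$ implies $C(B)=C(A)$.

\emph{Substitutability:} $B\subseteq A$ implies $C(A)\cap B\subseteq C(B)$.
\medskip

A CF is \emph{$q$-quotable} if $|C(A)|=\min(q,|A|)$ for all $A$. A
substitutable quotable CF is automatically consistent. Indeed, if
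$C(A)\subseteq B\subseteq A$, then $C(A)\subseteq C(B)$ and
$|C(B)|\le|C(A)|$.

We list every linear order from the best element to the worst. A \emph{linear}
CF selects the first element of a non-empty menu. Put
$$(F*G)(A)=F(A)\cup G(A-F(A)).$$
A CF is \emph{sequential with quota $Q$} if it equals $F_1*\dots*F_Q$ with
linear $F_i$. Following \cite{CY2}, we call $D$ an \emph{expansion} of $C$ if
$C(A)\subseteq D(A)$ for all $A$.

\subsection{Choice by clones}

A \emph{splitting into $Q\ge1$ clones} consists of a set of copies
$\widetilde X=\widetilde X_1\sqcup\dots\sqcup\widetilde X_Q$, a map
$\pi:\widetilde X\to X$, a linear order on each $\widetilde X_i$, and a linear
order on each fiber $\pi^{-1}(x)$.

A menu $A$ then defines a marriage problem between the clones and the elements
of $A$. A copy $y\in\widetilde X_i$ with $\pi(y)\in A$ is an edge joining the
clone $i$ to $\pi(y)$. This problem has a stable matching, and all its stable
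matchings cover the same agents (see \cite{F}). Let $D(A)$ be the set of
covered elements of $A$. We say that the CF $D$ is \emph{$Q$-split}. Clearly
$|D(A)|\le Q$.

In Danilov's splitting, each $\widetilde X_i$ is a copy of $X$ and every fiber
is ordered by the numbers of the clones. The clones then pick in turn. So
sequential CFs with quota $Q$ are $Q$-split.

A \emph{tail} of a linear order is a set that contains, with any element, all
the later ones.\medskip

\textbf{Lemma 1.} \emph{For a $Q$-split CF $D$ there are $Q$ linear orders on
$X$ with the following property. For every menu $K$ there is a set
$T=T_1\cap\dots\cap T_Q$, where $T_i$ is a tail of the $i$th order, such that}
$$K-D(K)\subseteq T\quad\text{and}\quad D(K\cup B)=D(K)\ \text{ for all }
B\subseteq T.$$

Proof. The $i$th order compares elements by their best copies in
$\widetilde X_i$; elements without such copies come last. Fix a stable
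matching for $K$. Let $T_i$ consist of the elements having no copy that the
clone $i$ strictly prefers to its present position. This is a tail. By
stability, an uncovered element of $K$ lies in every $T_i$. If elements of $T$
are added to the menu, the same matching remains stable. $\Box$

\subsection{Choice from a matroid}

Let $\rho$ be the rank function of a matroid on $X$, with $\rho(X)\le q$, and
fix a linear order on $X$. The \emph{greedy choice} $G(A)$ consists of those
$x\in A$ that are not spanned by the preceding elements of $A$. It has
$\rho(A)$ elements. Let $C(A)$ be $G(A)$ together with the first $q-\rho(A)$
elements of $A-G(A)$, or all of them if there are fewer.\medskip

\textbf{Lemma 2.} \emph{$C$ is a $q$-quotable Plott CF.}\medskip

Proof. Only substitutability needs checking. Let $B\subseteq A$. Then
$B-G(B)\subseteq A-G(A)$ and $\rho(B)\le\rho(A)$. Suppose that
$x\in C(A)\cap B$ and $x\notin G(B)$. Then $x$ is among the first $q-\rho(A)$
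elements of $A-G(A)$, and hence among the first $q-\rho(B)$ elements of
$B-G(B)$. So $x\in C(B)$. $\Box$\medskip

Next we make each of many prescribed sets leave room for $m$ more contracts.
Balcan and Harvey \cite{BH} also encode a set family in a matroid in order to
prove lower bounds. We need a rank that stays bounded even when the sets have
very large pairwise intersections.\medskip

\textbf{Proposition 1.} \emph{Let $K_1,\dots,K_n$ be subsets of $X$, any $t$
of which (with distinct indices) have fewer than $s$ common elements. Let
$t\ge2$, $m\ge1$ and $q\ge2m(t-1)+s-1$. Then there is a $q$-quotable Plott CF
$C$ such that}
$$B\subseteq C(K_j\cup B)\quad\text{for all $j$ and all }B\subseteq X-K_j
\text{ with }|B|\le m.$$

Proof. For a set $J$ of indices put $K_J=\bigcap_{j\in J}K_j$, with
$K_\emptyset=X$. Define
$$r(A,J)=q-m|J|+|A-K_J|,\qquad
\rho(A)=\min\Big(|A|,\ \min_{|J|<t}r(A,J)\Big).$$
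If $t\le|J|\le2t-2$, then $r(A,J)\ge q-2m(t-1)+|A|-(s-1)\ge|A|$. Therefore
\begin{equation}\label{ext}
 \rho(A)\le r(A,J)\quad\text{whenever }|J|\le2t-2.
\end{equation}

We have $\rho(\emptyset)=0$ and $\rho(X)\le r(X,\emptyset)=q$. Adding an
element increases $\rho$ by 0 or 1. Let us check submodularity for two sets
$A,A'$. If $\rho(A)=|A|$, then
$$\rho(A\cap A')+\rho(A\cup A')\le|A\cap A'|+\rho(A')+|A-A'|
=\rho(A)+\rho(A').$$
The case $\rho(A')=|A'|$ is symmetric. Otherwise $\rho(A)=r(A,J)$ and
$\rho(A')=r(A',J')$ with $|J|,|J'|<t$. Note that
$K_{J\cup J'}=K_J\cap K_{J'}$ and $K_{J\cap J'}\supseteq K_J\cup K_{J'}$.
Comparing the contributions of each element, we get
$$r(A,J)+r(A',J')\ge r(A\cap A',J\cup J')+r(A\cup A',J\cap J').$$
By (\ref{ext}), the right side is at least $\rho(A\cap A')+\rho(A\cup A')$. So
$\rho$ is the rank function of a matroid. Take $C$ from Lemma 2.

Let $B$ be as in the statement and let $|J|<t$. If $j\in J$, then
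$$r(K_j\cup B,J)=r(K_j,J)+|B|\ge\rho(K_j)+|B|.$$
If $j\notin J$, then $|J+j|\le t\le2t-2$, and (\ref{ext}) gives
$$r(K_j\cup B,J)\ge r(K_j,J)=r(K_j,J+j)+m\ge\rho(K_j)+|B|.$$
Also $|K_j\cup B|\ge\rho(K_j)+|B|$. Hence $\rho(K_j\cup B)=\rho(K_j)+|B|$. So
no element of $B$ is spanned by the rest of $K_j\cup B$, and the greedy choice
contains $B$. $\Box$

\section{Stability problem}

We use the setting of \cite{D}. Each contract has a set of participants, and
each agent $a$ has a Plott CF $C_a$ on his contracts. For a system $S$ of
contracts, $S(a)$ is the part involving $a$. A contract $x\notin S$
\emph{blocks} $S$ if $x\in C_a(S(a)+x)$ for every participant $a$ of $x$. The
system is \emph{acceptable} to $a$ if $C_a(S(a))=S(a)$. It is \emph{stable} if
it is acceptable to everybody and has no blocking contract.

Suppose that one agent has a sequential CF with quota $Q$. Danilov's reduction
replaces him by $Q$ linear clones, each with a copy of his contracts. His
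partners choose contracts as before and take the available copy with the least
number. By \cite[Theorem 3]{D}, the projection $\pi$ gives a bijection between
the stable systems of the new problem and those of the old one.

Now let a worker have an arbitrary Plott CF $C$ on $X$. For $A\subseteq X$,
the \emph{test problem} $I_A$ has a separate firm for each $x\in X$, and this
firm wants its contract if and only if $x\in A$. The only stable system of
$I_A$ is $C(A)$. If the worker is replaced by a splitting with CF $D$, then
every stable system of the new problem projects to $D(A)$.\medskip

\textbf{Proposition 2.} a) \emph{If $D(A)$ has no blocking contract in $I_A$
for every $A$, then $D$ is an expansion of $C$.}

b) \emph{Let $D$ be a sequential expansion of $C$. In any problem containing
the worker, replace him by Danilov's clones for $D$. Then each stable system
of the new problem projects to a system that is acceptable to all the other
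agents and has no blocking contract in the original problem.}\medskip

Proof. a) If $x\in A-D(A)$, then its firm wants it, so $x\notin C(D(A)+x)$. By
substitutability $x\notin C(A)$.

b) By Danilov's theorem, the projection is stable when the worker uses $D$. A
contract that blocks it when he uses $C$ would also block it when he uses $D$.
$\Box$

\section{The number of clones}

\textbf{Theorem 1.} \emph{For any positive integers $q,m,n$ there is a
$q$-quotable Plott CF $C$ on $n$ elements with the following property. If $D$
is $Q$-split and $|C(A)-D(A)|<m$ for all menus $A$, then}
$$Q+m-1\ \ge\ \frac{n^{1-3(m+1)/q}}{4\log(n+1)}.$$
\emph{Moreover, for $q\ge3$ there is a $q$-quotable Plott CF on $n$ elements
whose $Q$-split expansions all have $Q\ge\sqrt n/(24\log(n+1))$.}\medskip

With fewer clones than the first bound requires, some test problem loses $m$
contracts of its unique stable system. The case $m=1$ is that of expansions,
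and here the exponent cannot be improved much.\medskip

\textbf{Theorem 2.} \emph{Let $C$ be a Plott CF on $n\ge2$ elements with
$|C(A)|\le q$ for all $A$. Then $C$ has a sequential expansion with quota at
most $c_q\,n^{1-\varepsilon_q}\log n$. Here $\varepsilon_q$ is given by
(\ref{eps}) and $c_q$ depends only on $q$.}\medskip

Let $\sigma(q,n)$ be the least $Q$ such that every $q$-quotable Plott CF on
$n$ elements has a $Q$-split expansion. The two theorems give
\begin{equation}\label{both}
 \frac{n^{1-6/q}}{4\log(n+1)}\ \le\ \sigma(q,n)\ \le\
 c_q\,n^{1-\varepsilon_q}\log n.
\end{equation}

Theorem 2 follows from a statement about set families. Let $\mathcal K$ be a
family of subsets of $X$, and let $Y\subseteq X$. A \emph{crown} of size $r$
in $(\mathcal K,Y)$ consists of elements $x_1,\dots,x_r\in Y$ and sets
$K_1,\dots,K_r\in\mathcal K$ such that $x_i\in K_j$ exactly when $i\ne j$.
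Let $\beta(\mathcal K,Y)$ be the largest size of a crown. It cannot increase
when $\mathcal K$ or $Y$ is made smaller.\medskip

\textbf{Theorem 3.} \emph{Let $|X|=n\ge2$, $q\ge1$ and
$\beta(\mathcal K,X)\le q$. Then there are at most
$c_q\,n^{1-\varepsilon_q}\log n$ linear orders on $X$ such that, for any
$K\in\mathcal K$ and $x\in X-K$, one of them puts $x$ before all elements of
$K$.}\medskip

Theorems 1 and 3 are proved in Section 6.\medskip

Proof of Theorem 2. Let $\mathcal K$ consist of the sets $K$ such that
$x\in C(K+x)$ for all $x\notin K$. For a crown, the set
$S=\{x_1,\dots,x_r\}$ lies in each $K_i+x_i$. Substitutability gives $C(S)=S$,
so $r\le q$. Let $F_1,\dots,F_Q$ be the linear CFs of the orders from
Theorem 3.

Let $x\in C(A)$. Put $B=A-x$ and $K=B\cup\{y: y\notin C(B+y)\}$. For
$z\notin K$, substitutability gives $C(K+z)\subseteq B+z$, and then
consistency gives $C(K+z)=C(B+z)\ni z$. Thus $K\in\mathcal K$. Since
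$x\notin K$ and $B\subseteq K$, we have $F_i(A)=\{x\}$ for some $i$. Hence
$F_1*\dots*F_Q$ picks $x$ from $A$ at step $i$ or earlier. $\Box$

\section{Discussion}

The lower bound does not come from a lack of coordination between the clones.
Allow them to have contracts with each other and with any auxiliary agents,
while each copy of an original contract still joins one linear clone to its
firm. Suppose that every modified test problem has a stable system, and that
each of these systems loses fewer than $m$ contracts of $C(A)$. The proof of
Lemma 1 applies to any one stable system for the menu $K$, and shows that it
stays stable for $K\cup B$. This is all that the proof of Theorem 1 uses, so
the same bound on $Q$ holds.

One clone can always find one of the contracts chosen by a quotable Plott CF.
Indeed, order $X$ by repeatedly removing an element chosen from what remains.
By substitutability, the first element of any non-empty menu $A$ lies in
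$C(A)$. No bounded number of clones can guarantee a second contract, even for
a very simple worker.\medskip

\textbf{Example.} Fix $q\ge2$ and $Q$, and put $p=q^{2^Q}+1$. A worker ranks
the firms $1,\dots,p$ in this order. He has a linearly ordered set $X_i$ of
more than $Qp$ contracts with the firm $i$. He takes the best contract with
each of the $q$ best available firms, and fills any remaining places with the
best other contracts. By Lemma 2 this is a $q$-quotable Plott CF $C$. Its
greedy part is the integral, in the sense of \cite{D}, of linear CFs over a
responsive one.

Let $D$ be $Q$-split. Pick $y_i\in X_i$ outside all the sets $D(X_i\cup X_j)$.
Applying the Erd\H os--Szekeres theorem $Q$ times, we find $i_0<\dots<i_q$
such that $y_{i_0},\dots,y_{i_q}$ is monotone in each order of Lemma 1. For
$K=X_{i_0}\cup X_{i_q}$, the set $T$ contains both ends of this sequence, and
hence all its terms. Let $A$ be $K$ together with the $q-1$ middle terms. Then
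$C(A)$ contains these terms, while $D(A)\subseteq K$. So
$|C(A)\cap D(A)|\le1$. In particular $\sigma(2,n)$, on which Theorem 1 says
nothing, is unbounded.\medskip

Let us return to posets. The \emph{dimension} of a poset is the least number
of linear extensions whose intersection is its order. The \emph{standard
example} $S_d$ has elements $x_1,\dots,x_d,y_1,\dots,y_d$, and its only strict
relations are $x_i<y_j$ for $i\ne j$.\medskip

\textbf{Corollary.} \emph{For fixed $d\ge3$, an $n$-element poset without an
induced $S_d$ has dimension $O(n^{1-\varepsilon_{d-1}}\log n)$.}\medskip

Proof. Let $\mathcal K$ consist of the sets $K_y=\{x:x\le y\}$. A crown of
size $d$ gives elements with $x_i\le y_j$ exactly when $i\ne j$. For $i\ne j$,
the relation $x_i\le x_j$ would give $x_i\le y_i$, and $y_i\le y_j$ would give
$x_j\le y_j$. For any $i,j$, the relation $y_j\le x_i$ would give
$x_l\le y_l$ for $l\ne i,j$. So the crown induces $S_d$, and Theorem 3 applies
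with $q=d-1$.

Take one of its orders, and let $f(y)$ be the position of the first element of
$K_y$ in it. Put $y$ below $x$ if $f(y)>f(x)$, and break ties by a fixed
linear extension. The result is a linear extension. If $x\not\le y$, one of
these extensions puts $y$ below $x$. $\Box$\medskip

This improves the bound of \cite{HMT} for all $d\ge8$. Both here and in
(\ref{both}), the savings in the upper and lower exponents differ by a
logarithmic factor. We have not been able to remove it.

\section{Proofs of Theorems 1 and 3}

\textbf{Proof of Theorem 1.} Let $|X|=n$. Suppose that $K_1,\dots,K_n$ satisfy
the assumptions of Proposition 1, and put $w=\sum_j|K_j|$. Each of the $2^w$
sequences $(K'_1,\dots,K'_n)$ with $K'_j\subseteq K_j$ also satisfies them,
and so gives a CF $C'$. Let $Q$ be the least number such that every such $C'$
admits a $Q$-split $D$ with $|C'(A)-D(A)|<m$ for all $A$. Since idle clones
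can be added freely, one of the CFs $C'$ needs $Q$ clones.

Fix a sequence and its $D$, and let $T$ be the set that Lemma 1 gives for
$K'_j$. We have $|K'_j-T|\le|D(K'_j)|\le Q$. Also $|T-K'_j|<m$. Otherwise take
$B\subseteq T-K'_j$ with $|B|=m$. From the menu $K'_j\cup B$, the CF $C'$
would choose all of $B$ and $D$ would choose none of it.

Thus the sequence is determined by $Q$ linear orders and, for each $j$, by $Q$
tails and the set $K'_j\triangle T$ of at most $Q+m-1$ elements. Consequently
$$2^w\le(n!)^Q(n+1)^{n(2Q+m-1)}\le(n+1)^{3n(Q+m-1)},$$
that is,
\begin{equation}\label{count}
 Q+m-1\ge\frac{w}{3n\log(n+1)}.
\end{equation}

It remains to make $w$ large. If $q\le3(m+1)$, the first assertion is trivial.
Otherwise put $t=\lceil q/(2m+2)\rceil\ge2$ and $s=2t$. Then
$$2m(t-1)+s-1=(2m+2)(t-1)+1\le q.$$
Put each element into each $K_j$ independently with probability
$p=n^{-3/(2t)}$. The expected number of choices of $t$ indices and $2t$
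elements common to the corresponding sets is
$$\binom nt\binom n{2t}p^{2t^2}\le\frac1{t!\,(2t)!}\le\frac1{48}.$$
Destroy each such choice by deleting one element from one set. For some
outcome, the remaining sets have
$$w\ge n^2p-\tfrac1{48}\ge\tfrac34n^2p\ge\tfrac34\,n^{2-3(m+1)/q}.$$
Now (\ref{count}) gives the first assertion.

For the second, take $m=1$ and $s=t=2$, which is allowed when $q\ge3$. We may
assume that $n\ge4$. Choose a prime $p$ with $\sqrt n/2\le p\le\sqrt n$. Take
the $p^2$ non-vertical lines of the plane $\mathbb F_p^2$, adding unused
elements and empty sets as necessary. Then $w=p^3\ge n^{3/2}/8$, and we apply
(\ref{count}) again. $\Box$\medskip

\textbf{Proof of Theorem 3.} A \emph{pair} of $(\mathcal K,Y)$ is $(K,x)$ with
$K\in\mathcal K$ and $x\in Y-K$. We shall construct a random order that puts
$x$ before $K$ with probability $\Omega(n^{\varepsilon_q-1})$ for every pair
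of $(\mathcal K,X)$.

The first lemma provides an order in which either few elements of $K$ precede
$x$, or there are many ways to decrease $\beta$ while keeping the pair.
\medskip

\textbf{Lemma 3.} \emph{Let $\theta>0$. There are a linear order on $Y$ and,
for each $c\in Y$, a family $\mathcal U_c\subseteq\mathcal K$ of at most
$|Y|/\theta$ sets whose union $U_c$ misses $c$, with the following property.
For every pair $(K,x)$, all but at most $\theta$ of the elements
$c\in K\cap Y$ preceding $x$ satisfy $x\in U_c$.}\medskip

Proof. Rank all subfamilies $\mathcal U\subseteq\mathcal K$ by the value
$|Y\cap\bigcup\mathcal U|-\theta|\mathcal U|$, breaking ties once and for all.
Let $\mathcal U_c$ be the highest subfamily whose union misses $c$. Comparison
with the empty subfamily gives $|\mathcal U_c|\le|Y|/\theta$. Order $Y$ so
that elements with higher $\mathcal U_c$ come first.

Suppose that $c$ precedes $x$ and $x\notin U_c$. Then $\mathcal U_c$ is a
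candidate for $x$ and is at least as high as $\mathcal U_x$. Hence
$\mathcal U_c=\mathcal U_x$, and so $c\notin U_x$. But
$|(K\cap Y)-U_x|\le\theta$, since otherwise adding $K$ to $\mathcal U_x$ would
increase its value. $\Box$\medskip

The second lemma selects a part of $Y$ that is nearly homogeneous for a given
$K$. It is a variant of a standard use of packings (compare \cite{FPS}). We
need Haussler's theorem \cite{H}: if a family of events in a finite
probability space has VC-dimension at most $q$, and all their pairwise
symmetric differences have probability greater than $\gamma\in(0,1]$, then it
has at most $e(q+1)(2e/\gamma)^q$ members. Put
$$M(g)=3(q+1)\,6^qg^{q+1}.$$

\textbf{Lemma 4.} \emph{Let $a,g$ be positive integers, $M=M(g)$, $|Y|\le Ma$
and $\beta(\mathcal K,Y)\le q$. There is a random set $Z\subseteq Y$ with
$|Z|\le a$ that contains each element of $Y$ with probability $1/M$ and
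satisfies}
$$\mathbb E\min(|K\cap Z|,\ a-|K\cap Z|)\le2a/g\quad\text{for all }
K\in\mathcal K.$$

Proof. Consider partitions of $Y$ into $M$ cells, possibly empty, of size at
most $a$. The \emph{error} of $K$ is the sum of the displayed minimum over the
cells. We need a random partition in which every $K$ has expected error at
most $2Ma/g$; then $Z$ is a uniformly chosen cell. By the minimax theorem, it
suffices to find, for each probability distribution $\mu$ on $\mathcal K$, one
partition with $\mu$-average error at most $2Ma/g$.

Associate with $y\in Y$ the event $\{K:y\in K\}$. These events have
VC-dimension at most $q$, because a shattered subfamily of $\mathcal K$ gives
a crown of the same size. Define the distance between two elements as the
probability that $K$ contains exactly one of them. Take a maximal set of
centers at pairwise distances greater than $1/g$. By Haussler's theorem there
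are at most $M/g$ centers. Assign each element to a center at distance at most
$1/g$.

List $Y$ center by center, and fill the cells from this list, $a$ elements at
a time. At most $M/g$ non-empty cells are incomplete or involve more than one
center. They contribute at most $Ma/g$ to the error. Any other cell
contributes at most the number of its elements that $K$ separates from their
center. The average total of these numbers is at most $|Y|/g\le Ma/g$.
$\Box$\medskip

We now combine the lemmas. Put
$$h=\lceil\log(4q)\rceil,\qquad \eta=\frac1{8(h+1)}.$$
Given a positive integer $k$, define
$$\ell_i=k^{2^i},\qquad g_i=8\ell_i^2/\eta,\qquad N_0=k,\qquad
N_{i+1}=N_i^2\,M(g_i).$$

An \emph{$(\ell,b)$-queue} in $(\mathcal K,Y)$ is a sequence
$(P_1,\mathcal K_1),\dots,(P_\ell,\mathcal K_\ell)$. Here the \emph{blocks}
$P_j$ are disjoint, possibly empty, subsets of $Y$ of size at most $b$, and
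$\mathcal K_j\subseteq\mathcal K$. The queue \emph{serves} a pair $(K,x)$
\emph{with tolerance} $\tau$ if, for some $j$,
$$x\in P_j,\qquad K\in\mathcal K_j,\qquad
|K\cap(P_1\cup\dots\cup P_{j-1})|\le\tau.$$
In this case the \emph{score} of the pair is
$k^{-2\beta(\mathcal K_j,P_j)}$. Otherwise the score is 0.\medskip

\textbf{Lemma 5.} \emph{For $0\le i\le h$ there is $\alpha_i>0$, depending
only on $q$ and $i$, with the following property. Let $b$ be a positive
integer, $|Y|\le N_ib$ and $\beta=\beta(\mathcal K,Y)\le q$. Then there is a
random $(\ell_i,b)$-queue in $(\mathcal K,Y)$ such that}

a) \emph{each element of $Y$ lies in some block with probability at most
$\ell_i/N_i$;}

b) \emph{with tolerance $(i+1)\eta b$, each pair has expected score at least
$\alpha_ik^{-2\beta}\ell_i/N_i$.}\medskip

Proof. \emph{The case $i=0$.} Here $\ell_0=N_0=k$, so a) is automatic. We may
assume that $Y\ne\emptyset$. Apply Lemma 3 with $\theta=\eta b/2$, and use
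each of the following two queues with probability $1/2$.

For the first queue, cut the ordered set $Y$ into $k$ consecutive blocks of
size at most $b$, and put $\mathcal K_j=\mathcal K$. If at most $2\theta$
elements of $K\cap Y$ precede $x$, the pair $(K,x)$ has score at least
$k^{-2\beta}$.

For the second queue, choose $c\in Y$ uniformly. Divide $Y\cap U_c$ into parts
of size at most $b$, each contained in a member of $\mathcal U_c$. At most
$k+|\mathcal U_c|\le k(1+2/\eta)$ parts are needed. Let $P_1$ be a uniformly
chosen part (empty if there are none), and put
$\mathcal K_1=\{K\in\mathcal K:c\in K\}$. The other blocks are empty.

If $P_1\ne\emptyset$, any crown in $(\mathcal K_1,P_1)$ can be enlarged by the
element $c$ and a member of $\mathcal U_c$ containing $P_1$. So
$\beta(\mathcal K_1,P_1)\le\beta-1$. Suppose that more than $2\theta$ elements
of $K\cap Y$ precede $x$. By Lemma 3, more than $\theta$ choices of $c$
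satisfy $c\in K$ and $x\in U_c$. So the expected score in the second queue is
at least
$$\frac{\theta}{kb}\cdot\frac1{k(1+2/\eta)}\cdot k^{-2(\beta-1)}
=\frac{\eta}{2(1+2/\eta)}\,k^{-2\beta}.$$
Thus we can take $\alpha_0=\eta/(4(1+2/\eta))$.\medskip

\emph{The step from $i$ to $i+1$.} Write $\ell=\ell_i$, $N=N_i$, $g=g_i$,
$M=M(g)$ and $a=Nb$. Then $|Y|\le N_{i+1}b=N\cdot Ma$. The construction has
three stages. The last two are carried out independently for different $j$.

\begin{enumerate}
\item By induction, take a random $(\ell,Ma)$-queue $(P_j,\mathcal K_j)$ in
$(\mathcal K,Y)$. We call it the outer queue.
\item Choose $Z_j\subseteq P_j$ by Lemma 4, applied to $P_j$ and the whole
family $\mathcal K$.
\item By induction, take a random $(\ell,b)$-queue in $(\mathcal K_j,Z_j)$. We
call it the $j$th inner queue.
\end{enumerate}

Concatenate the inner queues. The result is an $(\ell^2,b)$-queue. It contains
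a given element with probability at most
$(\ell/N)(1/M)(\ell/N)=\ell_{i+1}/N_{i+1}$, which proves a).

Fix a pair $(K,x)$. Condition on an outer queue that serves it in the block
$j$ with tolerance $(i+1)\eta Ma\le Ma/8$. For $u<j$, call $Z_u$ \emph{heavy}
if $|K\cap Z_u|>a/2$, and \emph{light} otherwise. We have
$\sum_{u<j}\mathbb E|K\cap Z_u|\le a/8$. By Markov's inequality, a heavy set
occurs with probability at most $1/4$.

Now count the elements of $K$ in the inner queues of the light sets $Z_u$,
$u<j$. By Lemma 4 and property a) of these queues, their expected number is at
most
$$\ell\cdot\frac{2a}g\cdot\frac\ell N=\frac{\eta b}4.$$
So this number exceeds $\eta b$ with probability at most $1/4$. Altogether,
with probability at least $1/2$, the first $j-1$ inner queues contain at most
$\eta b$ elements of $K$. Call this event $\mathcal E$.

The choices made inside $P_j$ are independent of $\mathcal E$. We have
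$x\in Z_j$ with probability $1/M$. Given any such $Z_j$, the expected score of
$(K,x)$ in the $j$th inner queue, with tolerance $(i+1)\eta b$, is at least
$$\alpha_ik^{-2\beta(\mathcal K_j,Z_j)}\ell/N\ \ge\
\alpha_ik^{-2\beta(\mathcal K_j,P_j)}\ell/N.$$
If $\mathcal E$ holds, the pair keeps this score in the concatenation, with
tolerance $(i+2)\eta b$. Hence its conditional expected score is at least
$\alpha_i\ell/(2MN)$ times its outer score. Averaging over the outer queue, we
obtain b) with $\alpha_{i+1}=\alpha_i^2/2$. $\Box$\medskip

We can now finish the proof. All implied constants depend only on $q$. The
number $M(g_i)$ is a constant times $k^{2^{i+1}(q+1)}$. By induction, $N_i$ is
a constant times $k^{d_i}$, where
$$d_i=2^i(1+(q+1)i).$$
Choose the least $k$ with $N_h\ge n$. Then $N_h=O(n)$ and
$k=\Omega(n^{1/d_h})$.

Apply Lemma 5 with $i=h$, $b=1$ and $Y=X$. The blocks now form a list of
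distinct elements. Append the remaining elements to get a random linear order
on $X$. The tolerance is less than 1, so for a served pair $(K,x)$ the element
$x$ precedes all of $K$. Scores do not exceed 1, and $2^h\ge4q$. Therefore
each pair is served with probability at least
$$p=\alpha_hk^{2^h-2q}/N_h\ \ge\ \alpha_hk^{2^{h-1}}/N_h
=\Omega\big(n^{2^{h-1}/d_h-1}\big).$$
Since $h+1\le\log(16q)$, we have
$$\frac{2^{h-1}}{d_h}=\frac1{2(1+(q+1)h)}\ge\varepsilon_q.$$

A subset of $X$ shattered by $\mathcal K$ gives a crown of the same size. By
the Sauer--Shelah lemma, $|\mathcal K|\le(n+1)^q$, so there are fewer than
$(n+1)^{q+1}$ pairs. Take $\lceil p^{-1}(q+1)\ln(n+1)\rceil$ independent
copies of the random order. With positive probability every pair is served by
one of them. The number of orders is $O(n^{1-\varepsilon_q}\log n)$, as
required. $\Box$

\begin{thebibliography}{99}

\bibitem{AM} M.~Aizerman and A.~Malishevski. General theory of best variants
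choice: some aspects. \emph{IEEE Trans. Automat. Control} 26 (1981).

\bibitem{BH} M.-F.~Balcan and N.~Harvey. Submodular functions: learnability,
structure, and optimization. \emph{SIAM J. Comput.} 47 (2018).

\bibitem{B} C.~Bir\'o, P.~Hamburger, H.~A.~Kierstead, A.~P\'or, W.~T.~Trotter
and R.~Wang. Random bipartite posets and extremal problems. arXiv:2003.07935.

\bibitem{BHP} C.~Bir\'o, P.~Hamburger and A.~P\'or. Standard examples as
subposets of posets. arXiv:1311.6518.

\bibitem{CY2} C.~Chambers and M.~B.~Yenmez. Choice and matching. \emph{Amer.
Econ. J.: Microeconomics} 9 (2017).

\bibitem{CY} C.~Chambers and M.~B.~Yenmez. On lexicographic choice.
\emph{Economics Letters} 171 (2018).

\bibitem{D} V.~I.~Danilov. Sequential choice functions and stability problems.
arXiv:2401.00748.

\bibitem{DDY} B.~Do\u gan, S.~Do\u gan and K.~Y\i ld\i z. On capacity-filling
and substitutable choice rules. \emph{Math. Oper. Res.} 46 (2021).

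\bibitem{F} T.~Fleiner. A fixed-point approach to stable matchings and some
applications. \emph{Math. Oper. Res.} 28 (2003).

\bibitem{FPS} J.~Fox, J.~Pach and A.~Suk. Erd\H os--Hajnal conjecture for
graphs with bounded VC-dimension. \emph{Discrete Comput. Geom.} 61 (2019).

\bibitem{H} D.~Haussler. Sphere packing numbers for subsets of the Boolean
$n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory
Ser. A} 69 (1995).

\bibitem{HMT} J.~Hodor, P.~Micek and W.~T.~Trotter. On dimension of posets
excluding a standard example. arXiv:2610.24774.

\bibitem{K} A.~V.~Karzanov. Stable matchings, choice functions, and linear
orders. arXiv:2408.17067.

\bibitem{NO} P.~Neme and J.~Oviedo. A decomposition from a many-to-one
matching market with path-independent choice functions to a one-to-one
matching market. arXiv:2411.00564.

\end{thebibliography}
\end{document}
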